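\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\natu}{\mathbb{N}}
\newcommand{\ftwo}{\mathbb{F}_2}
\newcommand{\bszero}{\boldsymbol{0}}
\newcommand{\bsone}{\boldsymbol{1}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\dunif}{\mathbb{U}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\lset}{\mathcal{L}}
\newcommand{\med}{\mathrm{med}}
\newcommand{\supC}{\overline{C}}

\begin{document}

\title{Super-polynomial accuracy of the median of randomized nets
using a coin tossing argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f$ be given on $[0,1]$ by a power series about $1/2$ whose radius of
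convergence exceeds $1/2$. Pan and Owen proved that the median estimate of
$\int_0^1f(x)\rd x$ from a linearly scrambled net of $n=2^m$ points has error
$O(n^{-c\log(n)})$ for every $c<3\log(2)/\pi^2$. We give a short elementary
proof of the finite sample theorem behind that rate, with smaller constants
that are valid for all $m\ge3$. The earlier proofs rely on asymptotics for
integer partitions and, for explicit constants, on a computer calculation. We
replace both by counting the leaves of a binary tree.
\end{abstract}

\section{Introduction}

In this paper we give a simpler proof of the main theorem of
\citet{pan:owen:2023} on randomized quasi-Monte Carlo (RQMC) integration. Let
$\hat\mu_\infty$ estimate $\mu=\int_0^1f(x)\rd x$ from the $n=2^m$ points of a
digital $(0,m,1)$-net in base $2$, after the linear scramble and digital shift
of \citet{mato:1998}. Suppose that $f$ is analytic on $[0,1]$ and that
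\begin{equation}\label{eq:assume}
|f^{(N)}(1/2)|\le A\alpha^NN!\quad\text{for all $N\ge1$,}
\end{equation}
where $A>0$ and $0<\alpha<2$. Throughout, we put
$$\lambda=\frac{3(\log(2))^2}{\pi^2}\approx0.14604
\quad\text{and}\quad\theta=\frac{\alpha}{e(2-\alpha)}.$$
Pan and Owen's theorem says that for $m\ge3$ and $\eta>0$,
\begin{equation}\label{eq:original}
\Pr\Bigl(|\hat\mu_\infty-\mu|>\frac{A}{\sqrt\eta}2^{-\lambda m^2}
\sqrt{C_\theta(\theta\sqrt{2\lambda}m)^{2\sqrt{2\lambda}m}+64}\Bigr)
<\eta+\frac{\supC}{\sqrt m},
\end{equation}
where $C_\theta$ depends only on $\theta$ and $\supC$ is absolute. They obtain
$\supC=0.4$ when $m\le512$, and $C_\theta=3770\max(1,\theta^{-1})$ under a
further condition on $m$. We prove a stronger inequality, which gives
\eqref{eq:original} with $C_\theta=9$ and any $\supC>1/3$, for all $m\ge3$ and
all $\theta$.

The main tool is the fact that at most $1/u$ disjoint events can each have
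probability $u$ or more. We identify each Walsh function with a finite run of
coin tosses. The coins are biased so that the Walsh coefficient of $f$ is at
most a constant $\Gamma_r$ times the $r$'th power of the probability of that
run. It follows that the $i$'th largest coefficient is at most
$\Gamma_ri^{-r}$. Chebyshev's inequality with $r\approx2\lambda m$ then gives
the theorem.

There have been several proofs of super-polynomial convergence for medians.
\citet{pan:owen:2023} sort the Walsh functions by the sum of their bit
positions. They count those with a small sum by an asymptotic formula of
Hardy--Ramanujan type, supplemented by a computer check of partition counts up
to $40{,}000$. The others give an infinite series, which they estimate with a
second partition bound from \citet{bida:2012}. The shortest earlier argument
we know of that attains the exponent $\lambda$ is in \citet{pan:owen:2024}. It
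covers any dimension and quotes a Walsh coefficient bound from
\citet{yosh:2017}. It still uses both kinds of partition estimate, and it
leaves an unspecified factor $2^{O(m\log(m))}$ in the error.
\citet{goda:suzu:mats:2024} obtain super-polynomial worst case bounds in
spaces where derivatives grow at most geometrically, which excludes some $f$
satisfying~\eqref{eq:assume}.

Several of our steps have earlier sources. The error decomposition, and the
use of a union bound for large coefficients with Chebyshev's inequality for
small ones, are from \citet{pan:owen:2023}. Bounding a Walsh coefficient
through only its $r$ largest bit positions is due to \citet{dick:2008}; see
also \citet{suzu:yosh:2016}. The corresponding index sets are counted for
fixed $r$ by \citet[Appendix C]{pan:owen:2023} and
\citet[Lemma 6]{pan:2025}. Their constants grow roughly like
$(e/\log(2))^r\approx3.92^r$, while the exponent $\lambda$ calls for
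$2^{r/(4\lambda)}\approx3.28^r$. The tree of all strings whose probability
reaches a threshold comes from the source codes of Tunstall and Khodak,
described by \citet{drmo:rezn:szpa:2010}. What we believe to be new is the
choice of coins, which makes that tree count Walsh functions sharply enough to
yield both $\lambda$ and the term $1/\sqrt m$ in~\eqref{eq:original}.

The paper is arranged as follows. Section~\ref{sec:background} defines the
estimate and reduces its error to the sorted Walsh coefficients.
Section~\ref{sec:sorted} has the coin tossing argument, and
Theorem~\ref{thm:sorted} there bounds those coefficients.
Section~\ref{sec:median} proves the main result, Theorem~\ref{thm:main}, with
corollaries for population and sample medians. Section~\ref{sec:finite}, which
the main result does not need, applies the same argument to integrands of
finite smoothness. Two short calculations are in the appendices.

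We end this introduction by listing what is taken as known beyond calculus and
elementary probability. We use the completeness of the Walsh functions in
$L^2[0,1]$, Euler's sum $\sum_{j\ge1}(-1)^{j-1}j^{-2}=\pi^2/12$, and
Stirling's bounds
\begin{equation}\label{eq:stirling}
\sqrt{2\pi r}\,(r/e)^r\le r!\le e\sqrt r\,(r/e)^r\quad\text{for integers $r\ge1$.}
\end{equation}

\section{Notation and background}\label{sec:background}

Let $\natu=\{1,2,\dots\}$ and let $\lset$ be the collection of finite nonempty
subsets of $\natu$. If $x$ has binary digits $b_1,b_2,\dots$, then the Walsh
function indexed by $L$ is $w_L(x)=\prod_{\ell\in L}(-1)^{b_\ell}$. Together
with $w_\varnothing=1$, these functions are an orthonormal basis of
$L^2[0,1]$. Thus, in mean square,
\begin{equation}\label{eq:walsh}
f=\mu+\sum_{L\in\lset}\hat f(L)w_L\quad\text{for}\quad
\hat f(L)=\int_0^1f(x)w_L(x)\rd x.
\end{equation}

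The scrambling matrix $M$ has $m$ columns and rows $M(\ell,:)$ for
$\ell\in\natu$. Its entries are $0$ above the diagonal, $1$ on it, and
independent $\dunif\{0,1\}$ below it. The digital shift $D\sim\dunif[0,1]$ has
digits $D_\ell$ and is independent of $M$. The unscrambled net has a
nonsingular $m\times m$ generator matrix, so the digit vectors of its points
run once through all $a\in\ftwo^m$. The estimate is therefore
$$\hat\mu_\infty=\frac1n\sum_{a\in\ftwo^m}f(x_a),$$
where the $\ell$'th digit of $x_a$ is $M(\ell,:)a+D_\ell$ modulo $2$. The
estimate $\hat\mu_E$ of precision $E\ge m$ is obtained by setting all rows of
$M$ after the $E$'th to zero. That moves each point by at most $2^{-E}$.

\begin{lemma}\label{lem:reduction}
Let $f\in L^2[0,1]$, $r\ge1$ and $\Gamma>0$. Suppose that $\lset$ can be
listed as $L_1,L_2,\dots$ with $|\hat f(L_i)|\le\Gamma i^{-r}$ for all $i$.
Then for any $\delta>0$ and $\eta>0$,
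$$\Pr\Bigl(|\hat\mu_\infty-\mu|>\sqrt{\frac{\delta}{r\eta}}\,
\frac{\Gamma}{(\delta n)^{r}}\Bigr)\le\eta+\delta.$$
\end{lemma}
\begin{proof}
Let $M_L=\sum_{\ell\in L}M(\ell,:)$ modulo $2$ and $Z_L=\bsone\{M_L=\bszero\}$.
If $\max L\le m$, then entry $\max L$ of $M_L$ equals $1$. Otherwise $M_L$ is
uniform on $\ftwo^m$. In both cases $\e(Z_L)\le1/n$.

Given $M$, each $x_a$ is uniform on $[0,1]$, so we may substitute it
into~\eqref{eq:walsh}. Almost surely $w_L(x_a)=(-1)^{M_La}w_L(D)$, and the
average of $(-1)^{M_La}$ over $a$ is $Z_L$. Hence
$\hat\mu_\infty-\mu=\sum_{L\in\lset}Z_L\hat f(L)w_L(D)$ in mean square
over~$D$. By orthonormality and Chebyshev's inequality, for $c>0$,
$$\Pr(|\hat\mu_\infty-\mu|>c\mid M)
\le\min\Bigl(1,\sum_{L\in\lset}Z_L\frac{\hat f(L)^2}{c^2}\Bigr)
\le\sum_{i=1}^\infty Z_{L_i}\min\Bigl(1,\frac{\Gamma^2}{c^2i^{2r}}\Bigr).$$
We take expectations, bound the sum by an integral, and split that integral at
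$\delta n$, to get
$$\Pr(|\hat\mu_\infty-\mu|>c)
\le\frac1n\int_0^\infty\min\Bigl(1,\frac{\Gamma^2}{c^2t^{2r}}\Bigr)\rd t
\le\delta+\frac{\delta\,\Gamma^2}{(2r-1)c^2(\delta n)^{2r}}.$$
For the stated threshold $c$, the last term is $\eta r/(2r-1)\le\eta$.
\end{proof}

\section{Decay of the sorted Walsh coefficients}\label{sec:sorted}

Write the elements of $L\in\lset$ as $\ell_1>\dots>\ell_d$, put
$\ell_{d+1}=0$, and let $g_j=\ell_j-\ell_{j+1}$ be the gaps between them. The
code of $L$ is the binary string
$$0^{g_1-1}1\;0^{g_2-1}1\;\cdots\;0^{g_d-1}1,$$
where $0^g$ means $g$ zeros in a row. For instance, $\{6,3,2\}$ has gaps
$3,1,2$ and code $001101$. Distinct sets have distinct codes.

Now fix $r\ge1$ and let $z_j=2^{\min(j,r)/r}$. We generate an infinite binary
sequence by tossing coins. While waiting for the $j$'th one, we toss a coin
that shows $0$ with probability $1/z_j$ and $1$ otherwise. Because $z_j\le2$,
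a zero is always at least as likely as a one. By the probability of a string
we mean the probability that the sequence begins with it. The code of $L$ has
probability
\begin{equation}\label{eq:defp}
P_r(L)=\prod_{j=1}^d(z_j-1)z_j^{-g_j}.
\end{equation}

\begin{lemma}\label{lem:tree}
For any real $r\ge1$, we can list $\lset$ as $L_1,L_2,\dots$ with
$P_r(L_i)\le1/i$ for all $i$.
\end{lemma}
\begin{proof}
Let $0<u\le1$. The strings of probability at least $u$ are closed under taking
prefixes, so they form a binary tree. It is finite because every toss
multiplies the probability by at most $2^{-1/r}$. Its leaves describe disjoint
events, so there are at most $1/u$ of them.

If $P_r(L)\ge u$ and $L$ has code $\sigma1$, then $\sigma0$ is in the tree as
well, and so $\sigma$ has two children. A finite binary tree has fewer such
nodes than it has leaves. Thus at most $1/u$ sets $L$ have $P_r(L)\ge u$. We
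can therefore list $\lset$ in nonincreasing order of $P_r$, and then
$u=P_r(L_i)$ gives $i\le1/P_r(L_i)$.
\end{proof}

The reason for choosing these coins is as follows. If $r$ is an integer and
$s=\min(d,r)$, then $\sum_{j=1}^d\min(j,r)g_j=\ell_1+\dots+\ell_s$, because
$\ell_h=g_h+\dots+g_d$. Also $z_j-1=1$ for $j\ge r$. Therefore
\begin{equation}\label{eq:ptother}
P_r(L)^r=2^{-\ell_1-\dots-\ell_s}\prod_{j=1}^s(2^{j/r}-1)^r.
\end{equation}
The next lemma shows that the same power of $2$ controls $\hat f(L)$, and the
one after it handles the product.

\begin{lemma}\label{lem:walsh}
Let $f$ be analytic on $[0,1]$ and satisfy~\eqref{eq:assume}. Then for
$L\in\lset$ and $1\le s\le|L|$,
$$|\hat f(L)|\le A\,s!\,(e\theta)^s\,2^{-\ell_1-\dots-\ell_s}.$$
\end{lemma}
\begin{proof}
This is proved in Appendix~\ref{app:walsh}.
\end{proof}

\begin{lemma}\label{lem:product}
For $r\in\natu$,
$$\prod_{j=1}^r\frac1{2^{j/r}-1}\le\frac{2^{r/(4\lambda)}}{3\sqrt r}.$$
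\end{lemma}
\begin{proof}
This follows from the trapezoid rule, as shown in Appendix~\ref{app:product}.
\end{proof}

\begin{theorem}\label{thm:sorted}
Let $f$ be analytic on $[0,1]$ and satisfy~\eqref{eq:assume}. For $r\in\natu$
let $\tau=\max(\theta,1/(er))$. Then the list in Lemma~\ref{lem:tree} has
$|\hat f(L_i)|\le\Gamma_ri^{-r}$ for all $i$, where
$$\Gamma_r=eA\sqrt r\,\Bigl(\frac{\tau\sqrt r}3\Bigr)^r2^{r^2/(4\lambda)}.$$
\end{theorem}
\begin{proof}
Let $s=\min(|L|,r)$. By Lemma~\ref{lem:walsh} and equation~\eqref{eq:ptother},
$$|\hat f(L)|\le A\,P_r(L)^r\prod_{j=1}^s\frac{e\tau j}{(2^{j/r}-1)^r}.$$
For $j\le r$ we have $(2^{j/r}-1)^r\le2^{j/r}-1\le j/r\le e\tau j$, where the
middle step is convexity of $2^x$. Extending the product to all $j\le r$
therefore cannot decrease it. Then Lemma~\ref{lem:product}
and~\eqref{eq:stirling} give
$$|\hat f(L)|\le A\,P_r(L)^r\,r!\,(e\tau)^r
\Bigl(\frac{2^{r/(4\lambda)}}{3\sqrt r}\Bigr)^r\le\Gamma_rP_r(L)^r,$$
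and Lemma~\ref{lem:tree} finishes the proof.
\end{proof}

\section{Convergence rate of the median}\label{sec:median}

It only remains to choose $r$. The dominant factor in $\Gamma_rn^{-r}$ is
$2^{r^2/(4\lambda)-mr}$, which takes its minimum value $2^{-\lambda m^2}$ at
$r=2\lambda m$.

\begin{theorem}\label{thm:main}
Let $f$ be analytic on $[0,1]$ and satisfy~\eqref{eq:assume}. For $m\ge3$, let
$r$ be an integer nearest to $2\lambda m$ and let
$T=\max(1,\theta\sqrt{2\lambda}m)$. Then for any $\eta>0$,
$$\Pr\Bigl(|\hat\mu_\infty-\mu|>\frac{3A}{\sqrt\eta}\,T^r\,2^{-\lambda m^2}\Bigr)
\le\eta+\frac1{3\sqrt m}.$$
\end{theorem}
\begin{proof}
Because $m\ge3$, we have $r\ge1$. Apply Theorem~\ref{thm:sorted} and then
Lemma~\ref{lem:reduction} with $\delta=1/(3\sqrt m)$. The threshold in that
lemma equals
$$\frac{eA\sqrt\delta}{\sqrt\eta}\times(\tau\sqrt{2\lambda}m)^r
\times\Bigl(\frac r{2\lambda m}\Bigr)^{r/2}
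\times2^{(r-2\lambda m)^2/(4\lambda)}\times2^{-\lambda m^2}.$$
The first factor is at most $eA/(2\sqrt\eta)$ because $\delta<1/4$. For the
second, $m\le(r+1/2)/(2\lambda)<5r+1$, so that $m\le5r$. Hence
$\sqrt{2\lambda}m\le2.71r<er$, and the second factor is at most $T^r$. The
third is at most $\sqrt2$, since
$(2\lambda m/r)^r\ge(1-1/(2r))^r\ge1/2$ by Bernoulli's inequality. The fourth
is at most $2^{1/(16\lambda)}<\sqrt2$. The threshold is thus at most
$eA\,T^r2^{-\lambda m^2}/\sqrt\eta$, and $e<3$.
\end{proof}

\begin{remark}\label{rmk:fullstrength}
Theorem~\ref{thm:main} contains every case of Pan and Owen's theorem. For
$m\ge3$ we have $r\le2\lambda m+1/2\le\sqrt{2\lambda}m$, and so
$$(3T^r)^2\le9(\theta\sqrt{2\lambda}m)^{2\sqrt{2\lambda}m}+9.$$
This proves~\eqref{eq:original} whenever $C_\theta\ge9$ and $\supC>1/3$, which
includes their explicit values $3770\max(1,\theta^{-1})$ and $0.4$. It also
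includes their general constants. The first term of the series defining their
$C_\theta$ shows, for large $m$, that $C_\theta\ge3\sqrt6\pi^2e^{1/6}>85$.
Their $\supC$ is an upper bound for a sequence whose limit is
$3^{1/4}/(2\pi\lambda^{1/4})>0.338$.
\end{remark}

The consequences for medians now follow in the same way as in
\citet{pan:owen:2023}.

\begin{corollary}\label{cor:median}
In the setting of Theorem~\ref{thm:main}, any median of the distribution of
$\hat\mu_\infty$ satisfies
$$|\med(\hat\mu_\infty)-\mu|\le6A\,T^r2^{-\lambda m^2}.$$
This is $O(n^{-c\log(n)})$ for every $c<3\log(2)/\pi^2$.
\end{corollary}
\begin{proof}
With $\eta=1/4$, the probability in Theorem~\ref{thm:main} is below $1/2$. For
the rate, note that $T^r=2^{O(m\log(m))}$ and
$2^{-\lambda m^2}=n^{-(3\log(2)/\pi^2)\log(n)}$.
\end{proof}

\begin{corollary}\label{cor:sample}
In the setting of Theorem~\ref{thm:main}, let $\hat\mu_E^{(k)}$ be the median
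of $2k-1$ independent copies of $\hat\mu_E$. Then
$$\Pr\Bigl(|\hat\mu^{(k)}_E-\mu|>\frac{3A}{\sqrt\eta}T^r2^{-\lambda m^2}
+\frac{\Vert f'\Vert_\infty}{2^E}\Bigr)
\le\binom{2k-1}k\Bigl(\eta+\frac1{3\sqrt m}\Bigr)^k.$$
If $E\ge\lambda m^2$ and $k/m$ is bounded away from zero, then the mean
squared error of $\hat\mu_E^{(k)}$ is $O(n^{-q})$ for every $q>0$.
\end{corollary}
\begin{proof}
Each copy satisfies $|\hat\mu_E-\hat\mu_\infty|\le2^{-E}\Vert f'\Vert_\infty$.
The event above therefore requires some $k$ of the copies to exceed the
threshold in Theorem~\ref{thm:main}, and a union bound gives the inequality.
For the last claim take $\eta=1/m$. The threshold and the probability are then
both $O(n^{-q})$ for every $q$, and the error never exceeds
$2\Vert f\Vert_\infty$.
\end{proof}

\section{Convergence rate under finite differentiability}\label{sec:finite}

Lemmas~\ref{lem:reduction} and~\ref{lem:tree} do not require $r$ to be an
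integer. Holding $r$ fixed, we recover the rate that \citet{pan:owen:2023}
found for integrands with a H\"older continuous derivative. We do not treat
their weaker variation condition, and \citet{pan:2024} gains almost a further
factor of $n^{-1/2}$ by a finer argument.

\begin{theorem}\label{thm:holder}
Let $f\in C^p[0,1]$ with $p\ge1$, and let $f^{(p)}$ be H\"older continuous
with exponent $\gamma\in(0,1]$. Then there is a constant $B$ such that for all
$m\ge1$ and $\delta>0$,
$$\Pr\bigl(|\hat\mu_\infty-\mu|>B(\delta n)^{-p-\gamma}\bigr)\le2\delta.$$
\end{theorem}
\begin{proof}
Let $r=p+\gamma$, $s=\min(|L|,p)$ and $L'=L\setminus\{\ell_1,\dots,\ell_s\}$.
Let $x\sim\dunif[0,1]$, and let $x'$ be $x$ with digits $\ell_1,\dots,\ell_s$
set to zero. Averaging $f(x)w_L(x)$ over those digits produces an $s$-fold
difference of $f$ at $x'$, and so
$$\hat f(L)=(-1/2)^s\,2^{-\ell_1-\dots-\ell_s}\,
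\e\bigl(f^{(s)}(x'+U_1+\dots+U_s)\,w_{L'}(x)\bigr)$$
for $U_j\sim\dunif[0,2^{-\ell_j}]$ independent of each other and of $x$. The
expectation is bounded uniformly in $L$. When $|L|>p$, averaging over digit
$\ell_{p+1}$ shows that it is $O(2^{-\gamma\ell_{p+1}})$. Now
$\sum_j\min(j,r)g_j=\ell_1+\dots+\ell_s+\gamma\ell_{s+1}$, and $z_j-1=1$ for
$j>p$. Thus~\eqref{eq:defp} gives $|\hat f(L)|\le B\,P_r(L)^r$ for some $B>0$
that does not depend on $L$. The result follows from Lemma~\ref{lem:tree} and
Lemma~\ref{lem:reduction} with $\eta=\delta$.
\end{proof}

Taking $\delta=1/16$ and arguing as in Corollary~\ref{cor:sample}, the median
of $2k-1$ independent copies of $\hat\mu_\infty$ has error $O(n^{-p-\gamma})$
with probability at least $1-2^{-k}$.

\begin{thebibliography}{99}

\bibitem[Bidar(2012)]{bida:2012}
Bidar, M. (2012).
Partition of an integer into distinct bounded parts, identities and bounds.
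\emph{Integers}, 12.

\bibitem[Dick(2008)]{dick:2008}
Dick, J. (2008).
Walsh spaces containing smooth functions and quasi-Monte Carlo rules of
arbitrary high order.
\emph{SIAM Journal on Numerical Analysis}, 46(3):1519--1553.

\bibitem[Drmota et~al.(2010)]{drmo:rezn:szpa:2010}
Drmota, M., Reznik, Y.~A., and Szpankowski, W. (2010).
Tunstall code, Khodak variations, and random walks.
\emph{IEEE Transactions on Information Theory}, 56(6):2928--2937.

\bibitem[Goda et~al.(2024)]{goda:suzu:mats:2024}
Goda, T., Suzuki, K., and Matsumoto, M. (2024).
A universal median quasi-Monte Carlo integration.
\emph{SIAM Journal on Numerical Analysis}, 62(1). arXiv:2209.13186.

\bibitem[Matou\v{s}ek(1998)]{mato:1998}
Matou\v{s}ek, J. (1998).
On the $L_2$-discrepancy for anchored boxes.
\emph{Journal of Complexity}, 14(4):527--556.

\bibitem[Pan(2024)]{pan:2024}
Pan, Z. (2024).
Automatic optimal-rate convergence of randomized nets using median-of-means.
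arXiv:2411.01397.

\bibitem[Pan(2025)]{pan:2025}
Pan, Z. (2025).
Dimension-independent convergence rates of randomized nets using
median-of-means. arXiv:2505.13815.

\bibitem[Pan and Owen(2023)]{pan:owen:2023}
Pan, Z. and Owen, A.~B. (2023).
Super-polynomial accuracy of one dimensional randomized nets using the median
of means.
\emph{Mathematics of Computation}, 92(340). arXiv:2111.12676.

\bibitem[Pan and Owen(2024)]{pan:owen:2024}
Pan, Z. and Owen, A.~B. (2024).
Super-polynomial accuracy of multidimensional randomized nets using the
median-of-means.
\emph{Mathematics of Computation}, 93. arXiv:2208.05078.

\bibitem[Suzuki and Yoshiki(2016)]{suzu:yosh:2016}
Suzuki, K. and Yoshiki, T. (2016).
Formulas for the Walsh coefficients of smooth functions and their application
to bounds on the Walsh coefficients.
\emph{Journal of Approximation Theory}, 205. arXiv:1504.04131.

\bibitem[Yoshiki(2017)]{yosh:2017}
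Yoshiki, T. (2017).
Bounds on Walsh coefficients by dyadic difference and a new Koksma-Hlawka type
inequality for quasi-Monte Carlo integration.
\emph{Hiroshima Mathematical Journal}, 47(2). arXiv:1504.03175.

\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:walsh}}\label{app:walsh}

Let $x\sim\dunif[0,1]$ have digits $b_\ell$, and put
$y=1-2x=\sum_{\ell\ge1}2^{-\ell}(-1)^{b_\ell}$. By analyticity
and~\eqref{eq:assume}, $f(x)=\sum_{N\ge0}c_Ny^N$ uniformly on $[0,1]$, with
$|c_N|\le A(\alpha/2)^N$ for $N\ge1$.

Let $\chi_N(L)=\e(y^Nw_L(x))$. Multiplying out $y^N$ shows that $\chi_N(L)$ is
the sum of $2^{-i_1-\dots-i_N}$ over those $(i_1,\dots,i_N)\in\natu^N$ in which
the values occurring an odd number of times are exactly the elements of $L$.
In particular, $\chi_N(L)=0$ for $N<s$. If $\ell\in L$, then each such tuple
contains $\ell$. Deleting its first occurrence leaves a tuple for
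$L\setminus\{\ell\}$, and each of those arises at most $N$ times. Thus
$$0\le\chi_N(L)\le N2^{-\ell}\chi_{N-1}(L\setminus\{\ell\}).$$
For $N\ge s$, we apply this to $\ell_1,\dots,\ell_s$ in turn and bound the
remaining factor by $\e(|y|^{N-s})=1/(N-s+1)$. The result is
$$2^{\ell_1+\dots+\ell_s}\chi_N(L)\le\frac{N!}{(N-s+1)!}\le s!\binom{N-1}{s-1},$$
where the last step uses $N\le s(N-s+1)$. Finally, by the binomial series,
$$2^{\ell_1+\dots+\ell_s}|\hat f(L)|
\le A\,s!\sum_{N\ge s}\binom{N-1}{s-1}\Bigl(\frac\alpha2\Bigr)^N
=A\,s!\Bigl(\frac\alpha{2-\alpha}\Bigr)^s,$$
and $\alpha/(2-\alpha)=e\theta$. \qed

\section{Proof of Lemma~\ref{lem:product}}\label{app:product}

Let $\phi(u)=\log(u/(2^u-1))$ on $[0,1]$, so that $\phi(1)=0$ and, by
continuity, $\phi(0)=-\log(\log(2))$. This function is concave, because
$(2^u-1)/u=\int_0^{\log(2)}e^{uv}\rd v$ is logarithmically convex by
H\"older's inequality. The trapezoid rule underestimates the integral of a
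concave function, so
$$\frac{\phi(0)}2+\sum_{j=1}^r\phi\Bigl(\frac jr\Bigr)\le r\int_0^1\phi(u)\rd u.$$
Substituting $v=2^u-1$ and expanding $1/(1+v)$ in a geometric series,
$$\int_0^1\phi(u)\rd u=-1+\frac1{\log(2)}\int_0^1\frac{-\log(v)}{1+v}\rd v
=-1+\frac{\pi^2}{12\log(2)}=-1+\frac{\log(2)}{4\lambda}.$$
Exponentiating and then using~\eqref{eq:stirling}, we get
$$\prod_{j=1}^r\frac1{2^{j/r}-1}
\le\sqrt{\log(2)}\,\frac{(r/e)^r}{r!}\,2^{r/(4\lambda)}
\le\sqrt{\frac{\log(2)}{2\pi r}}\,2^{r/(4\lambda)}.$$
The lemma follows because $9\log(2)<6.24<2\pi$. \qed

\end{document}
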